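\documentclass[aip,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Information in the Eigenvalues of Correlated Real Wishart Ensembles
and a Sharp Degeneracy Threshold for Smooth Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Which changes of the correlation matrix can be seen in the eigenvalues of a
real Wishart matrix built from $p$ Gaussian time series of length $n$? For
every positive definite correlation matrix and all $n\geq p$, we show that the
Fisher information of the joint eigenvalue distribution lies between the
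values at $n$ and at $4n$ of an explicit rational function. This function is
formed from the first two moments of the characteristic polynomial. For two
spectra with a common interlacing, the same two moments determine, up to an
absolute constant, the length $n\geq p$ at which the ensembles become
distinguishable. This covers every merging of neighbouring eigenvalues into
degenerate pairs. For the quantiles of a positive $C^1$ density $\rho$ on a
compact interval in $(0,\infty)$ we find the exact threshold. For fixed
$l\geq2$ and $p\to\infty$, some $l$--fold degenerate matrix reproduces the
joint law of all eigenvalues in total variation if $n\leq(1-\varepsilon)n_l$,
and none does if $n\geq(1+\varepsilon)n_l$, where
$n_l=4\pi^2(l-1)l^{-2}\min_\lambda(\lambda\rho(\lambda))^2\,p^2/\ln p$.
\end{abstract}

\maketitle

\section{Introduction}

A correlation matrix estimated from $p$ time series of length $n$ is a noisy
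image of the true one. Since the work of Wishart~\cite{Wishart}, the reference
model for the noise has been a real $p\times n$ matrix $W$ with density
\begin{equation}\label{model}
 P(W|C)\sim\exp\Big(-\frac n2\tr WW^TC^{-1}\Big).
\end{equation}
Throughout, $n\geq p$, and $C$ is any positive definite matrix, not
necessarily with unit diagonal. Its eigenvalues are
$\Lambda=(\Lambda_1,\dots,\Lambda_p)$. The joint law $\mathsf P_n^\Lambda$ of
the ordered eigenvalues of $WW^T$ depends on $\Lambda$ through an integral
over the orthogonal group for which no closed form is known~\cite{Muirhead}.

Wirtz, Kieburg and Guhr~\cite{WKG} pointed out that calculations become much
easier if every $\Lambda_j$ is doubly degenerate. They compared a $p\times n$
ensemble correlated with $C$ to an $lp\times ln$ ensemble correlated with
$C\otimes\id_l$. Using supersymmetry and simulations, they argued that the
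level density and the local correlations are asymptotically the same when
$p/n$ is fixed, and they proposed degenerate models as substitutes for
non--degenerate ones. This raises a general question. Which changes of
$\Lambda$ are visible to \emph{any} observable of the eigenvalues, and how
long must the time series be? In particular, where does the substitution stop
being valid?

We study this at equal matrix dimensions, so that entire joint laws can be
compared. Finite changes are measured by the total variation distance
\begin{equation}
 d_n(\Lambda,\tilde\Lambda)=\sup_E\big|\mathsf P_n^\Lambda(E)-\mathsf P_n^{\tilde\Lambda}(E)\big| .
\end{equation}
Infinitesimal changes in a direction $v\in\mathbb R^p$ are measured by the
Fisher information $\F_n(\Lambda;v)$. It is the variance of the score, that
is, of the logarithmic derivative of the eigenvalue density along $v$.

Earlier answers concern particular regimes. The limit $n\to\infty$ at fixed
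$p$ is classical~\cite{Anderson}. At fixed $p/n$, Onatski, Moreira and
Hallin~\cite{OMH} found the limiting likelihood ratio for subcritical finite
rank perturbations of the identity, and Dobriban~\cite{Dobriban} found the
best test among linear spectral statistics for a general background. The
recovery of $\Lambda$ was studied in Refs.~\cite{ElKaroui,KV}, and lower
bounds for fixed moments of $\Lambda$ were given in Ref.~\cite{LNW}. There are
recent worst--case results for the quantum analogue~\cite{FOW,BST}. We are not
aware of earlier two--sided estimates that hold for each individual $C$ at
finite $n$ and $p$.

We prove three results. First, for all $C$, $v$ and $n\geq p$,
\begin{equation}\label{intro}
 \G_n(\Lambda;v)\leq\F_n(\Lambda;v)\leq\G_{4n}(\Lambda;v).
\end{equation}
Here $\G_n$ is the best squared signal--to--noise ratio of a linear
combination of the coefficients of the characteristic polynomial of $WW^T$. It
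is an explicit rational function of $\Lambda$. No limiting density is assumed,
so outliers, merging cuts and hard edges are included, as are directions in
which the information is exponentially small. Second, we define an explicit
critical length $n_c$ for any two spectra. They are distinguishable for
$n\gg n_c$. If they have a common interlacing, as when neighbours are merged
in pairs, they are indistinguishable for $p\leq n\ll n_c$. Third, for the
quantiles of a smooth positive density we find the length up to which
$l$--fold degenerate substitutes exist. It is of order $p^2/\ln p$, far beyond
the regime of fixed $p/n$, and we determine the constant.

Several tools have earlier sources. The passage to the dual $n\times n$ matrix
was used for this model in Ref.~\cite{WKG2}. The mean of the characteristic
polynomial is an instance of finite free convolution~\cite{MSS2}, and its
correlations have well--known representations by small matrices~\cite{BH}.
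Products of matrix entries along cycles serve as moment estimators in
Refs.~\cite{LNW,KV} and approximate likelihood ratios of spiked models in
Ref.~\cite{BM}. Here we use cycles to represent the score exactly, and we
observe that the resulting upper bound has the same algebraic form as the
lower bound from the characteristic polynomial.

In section~\ref{sec:fisher} we prove Eq.~\eqref{intro}. Finite changes of $C$
are treated in section~\ref{sec:finite} and the degeneracy threshold in
section~\ref{sec:threshold}. Section~\ref{sec:concl} contains the conclusions.
A combinatorial estimate is deferred to appendix~\ref{app}.

\section{Fisher Information of the Joint Eigenvalue Distribution}
\label{sec:fisher}

In subsection~\ref{sec:char} we compute the fluctuations of the characteristic
polynomial and state the first theorem. In subsection~\ref{sec:cycles} we
bound the information from above, and in subsection~\ref{sec:compare} we
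compare the two bounds.

We may take $C$ diagonal. The rows of $W$ are then $\sqrt{\Lambda_j/n}\,g_j^T$
with independent standard Gaussian vectors $g_j\in\mathbb R^n$. The matrix
\begin{equation}
 H=nW^TW=\sum_{j=1}^p\Lambda_j\,g_jg_j^T
\end{equation}
has the same non--zero eigenvalues as $nWW^T$. Its law is orthogonally
invariant, so $d_n$ is also the distance between the two laws of $H$. Deleting
the last row and column of $H$ lowers $n$ by one. Hence $d_n$ is
non--decreasing in $n$. Moreover, the Cauchy--Schwarz inequality gives
$|\partial_v\mathsf P_n^\Lambda(E)|\leq\frac12\F_n(\Lambda;v)^{1/2}$. For a
continuous path which is smooth outside a finite set we therefore have
\begin{equation}\label{path}
 d_n(\Lambda(0),\Lambda(1))\leq\frac12\int_0^1\F_n\big(\Lambda(s);\dot\Lambda(s)\big)^{1/2}\,\dd s .
\end{equation}

\subsection{Fluctuations of the characteristic polynomial}\label{sec:char}

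Let $(n)_k=n(n-1)\cdots(n-k+1)$, and let $e_k$ denote the $k$th elementary
symmetric function of the eigenvalues of a matrix. We set
\begin{equation}
 \chi(z)=\prod_{j=1}^p(z-\Lambda_j),\qquad
 \hat\chi(z)=\sum_{k=0}^p(-1)^k\,\frac{e_k(nWW^T)}{(n)_k}\,z^{p-k},
\end{equation}
and, for $J\subset\{1,\dots,p\}$ and $0\leq k\leq p$,
\begin{equation}
 u_j(z)=\frac{\Lambda_j}{z-\Lambda_j},\qquad u_J=\prod_{j\in J}u_j,\qquad
 b_k=b_k(n)=\frac{(k+1)!}{(n)_k}.
\end{equation}

\begin{lemma}\label{lem:cov}
We have $\E\hat\chi=\chi$ and
\begin{equation}\label{cov}
 \E\,\frac{\hat\chi(z)\hat\chi(z')}{\chi(z)\chi(z')}-1=\sum_{J\neq\emptyset}b_{|J|}\,u_J(z)u_J(z').
\end{equation}
\end{lemma}

\begin{proof}
For $|J|=k$ put $D_J=\det(g_i^Tg_j)_{i,j\in J}/(n)_k$. The squared distance of
$g_j$ from the span of the other $k-1$ vectors is chi--square distributed with
$n-k+1$ degrees of freedom, independently of them. Thus averaging $D_J$ over
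$g_j$ gives $D_{J\setminus\{j\}}$, and
\[
 \E D_J^2=\prod_{i=0}^{k-1}\frac{n-i+2}{n-i}=\frac{(n+1)(n+2)}{(n-k+1)(n-k+2)}=\sum_{m=0}^k\binom km b_m .
\]
The last equality follows from
$b_m=(n+1)(n+2)\int_0^\infty\tau^{m+1}(1+\tau)^{-n-3}\dd\tau$. The Hoeffding
components~\cite{Hoeffding} $D_J^\circ=\sum_{I\subset J}(-1)^{|J\setminus I|}D_I$
average to zero over each $g_j$ with $j\in J$, so they are mutually
orthogonal. Since $D_J=\sum_{I\subset J}D_I^\circ$, induction on $k$ gives
$\E(D_J^\circ)^2=b_k$. Expanding $e_k$ in principal minors, we obtain
\[
 \hat\chi(z)=\sum_Jz^{p-|J|}D_J\prod_{j\in J}(-\Lambda_j)=\chi(z)\sum_J(-1)^{|J|}u_J(z)D_J^\circ ,
\]
and both claims follow.
\end{proof}

Let $\Gamma_n(\chi)$ be the $p\times p$ covariance matrix of the non--leading
coefficients of $\hat\chi$. For a linear functional $\varphi$ on the real
polynomials of degree less than $p$, Lemma~\ref{lem:cov} reads
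\begin{equation}\label{gamma}
 \varphi^T\Gamma_n(\chi)\varphi=\sum_{J\neq\emptyset}b_{|J|}\,\varphi(\chi u_J)^2 .
\end{equation}
The polynomials $\chi u_J$ have all degrees from $0$ to $p-1$, so
$\Gamma_n(\chi)$ is invertible. We identify a polynomial $q$ of degree less
than $p$ with its coefficient vector and define
\begin{equation}\label{norm}
 \|q\|_{\chi,n}^2=q^T\Gamma_n(\chi)^{-1}q
 =\min\Big\{\sum_{J\neq\emptyset}\frac{w_J^2}{b_{|J|}(n)}\ :\ \frac q\chi=\sum_{J\neq\emptyset}w_Ju_J\Big\}.
\end{equation}
The second form is the usual formula for the shortest solution of a linear
system. Since $nb_k(n)$ does not increase with $n$ for $k\geq1$,
\begin{equation}\label{mono}
 N\,\Gamma_N(\chi)\leq n\,\Gamma_n(\chi)\qquad\text{for }N\geq n .
\end{equation}
Finally, we put $\G_n(\Lambda;v)=\|\partial_v\chi\|_{\chi,n}^2$.

\begin{theorem}\label{thm:fisher}
For all $n\geq p\geq1$, $\Lambda\in(0,\infty)^p$ and $v\in\mathbb R^p$,
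\[
 \G_n(\Lambda;v)\leq\F_n(\Lambda;v)\leq\G_{4n}(\Lambda;v).
\]
Furthermore, $\F_n\leq2\varepsilon^{-2}\G_N$ whenever $0<\varepsilon\leq1$ and
$N\geq(1+\varepsilon)(n+3p)$.
\end{theorem}

The lower bound is the Cram\'er--Rao inequality
$\varphi(\partial_v\chi)^2\leq\F_n\,\varphi^T\Gamma_n\varphi$ for the unbiased
estimator $\hat\chi$, optimized over $\varphi$. We turn to the upper bounds.

\subsection{Representing the score by cycles}\label{sec:cycles}

We encode the direction $v$ in a rational function and introduce a second
sequence of weights,
\begin{equation}
 V(z)=-\frac{\partial_v\chi(z)}{\chi(z)}=\sum_{j=1}^p\frac{v_j}{z-\Lambda_j},\qquad
 a_k=a_k(n)=\frac{2\,(k-1)!}{n(n+2)\cdots(n+2k-2)} .
\end{equation}

\begin{lemma}\label{lem:cycle}
If $V=\sum_{J\neq\emptyset}w_Ju_J$ as rational functions, then
$\F_n(\Lambda;v)\leq\sum_{J\neq\emptyset}|w_J|^2/a_{|J|}$.
\end{lemma}

\begin{proof}
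Taking real parts, we may assume that the $w_J$ are real. Put
$A_j=g_jg_j^T-\id_n$ and let $|J|=k$. The matrices $A_j$, $j\in J$, have $2k$
index slots, and each perfect matching $\mathfrak m$ of the slots defines a
complete contraction $A_{\mathfrak m}$. Let $\mathcal C$ be the set of those
matchings which join the $k$ matrices into a single cycle. Then
$|\mathcal C|=2^{k-1}(k-1)!$, and for $\mathfrak m\in\mathcal C$ the
contraction is the trace of the product of the $A_j$ in some order. Define
$\Theta_J=|\mathcal C|^{-1}\sum_{\mathfrak m\in\mathcal C}A_{\mathfrak m}$.

Let $X$ be a small real symmetric $n\times n$ matrix. Under the normalized
weight $e^{\tr XH/2}$ the $g_j$ remain independent, with covariances
$(\id_n-\Lambda_jX)^{-1}$. The means of the $A_j$ then commute, and
\begin{equation}\label{laplace}
 \E\big[\Theta_J\,e^{\tr XH/2}\big]=\E\big[e^{\tr XH/2}\big]\;
 \tr\prod_{j\in J}\frac{\Lambda_jX}{\id_n-\Lambda_jX}.
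\end{equation}
The product is the function $x\mapsto u_J(1/x)$ evaluated at $X$. By uniqueness
of the Laplace transform, $\E[\sum_Jw_J\Theta_J\,|\,H]$ depends only on the
rational function $\sum_Jw_Ju_J$.

The score of the full matrix $W$ is
$\frac12\sum_j(v_j/\Lambda_j)\Theta_{\{j\}}$, and
$V=\sum_j(v_j/\Lambda_j)u_j$. The score of the eigenvalues is the conditional
expectation of the full score given the eigenvalues. It therefore equals the
conditional expectation of $\frac12\sum_Jw_J\Theta_J$. The $\Theta_J$ are
mutually orthogonal, because they are multilinear in independent centred
matrices. Hence
\[
 \F_n\leq\frac14\sum_Jw_J^2\,\E\Theta_J^2 .
\]

It remains to bound $\E\Theta_J^2$. We have
$\E(A_j)_{ab}(A_j)_{cd}=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$, and
$\mathcal C$ is invariant under exchanging the two slots of any $A_j$. Thus
\[
 \E\Theta_J^2=\frac{2^k}{|\mathcal C|^2}\sum_{\mathfrak m,\mathfrak m'\in\mathcal C}n^{\mathrm{loops}(\mathfrak m\cup\mathfrak m')}
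 \leq\frac{2^k}{|\mathcal C|}\,n(n+2)\cdots(n+2k-2)=\frac4{a_k}.
\]
Here we extended the sum over $\mathfrak m'$ to all matchings. By Wick's
theorem this sum is $\E|g_1|^{2k}$.
\end{proof}

\subsection{Comparing the two bounds}\label{sec:compare}

Lemma~\ref{lem:cycle} and Eq.~\eqref{norm} involve the same representations of
$V$. They give $\F_n\leq\G_N\max_{1\leq k\leq p}b_k(N)/a_k(n)$, where
\begin{equation}\label{ratio}
 \frac{b_k(N)}{a_k(n)}=\frac{k(k+1)}2\prod_{i=1}^k\frac{n+2i-2}{N-i+1},\qquad
 \frac{k(k+1)}2=\prod_{i=1}^{k-1}\frac{i+2}i .
\end{equation}
Let $N=4n$. For $1\leq i\leq n-1$ we have
\[
 i(4n-i+1)-(i+2)(n+2i-2)=n(3i-2)-3i^2-i+4\geq2 .
\]
So for each $i<k$ the two factors with index $i$ have product at most one. The
remaining factor $(n+2k-2)/(4n-k+1)$ is at most one as well. This proves
$\F_n\leq\G_{4n}$. If $N\geq(1+\varepsilon)(n+3p)$, the ratio is at most
$\binom{k+1}2(1+\varepsilon)^{-k}\leq(1+\varepsilon)\varepsilon^{-2}$. The
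proof of Theorem~\ref{thm:fisher} is complete.\qed

\section{Critical Length for Two Correlation Matrices}\label{sec:finite}

Let $\Lambda\neq\tilde\Lambda$ be two spectra in increasing order, with
characteristic polynomials $\chi$ and $\tilde\chi$. We put $q=\tilde\chi-\chi$
and
\begin{equation}\label{nc}
 n_c=\min\big\{n\geq p\ :\ \|q\|_{\chi,n}\geq1\big\},
\end{equation}
which is finite by Eq.~\eqref{mono}. The spectra have a \emph{common
interlacing} if
\begin{equation}\label{interlace}
 \max(\Lambda_j,\tilde\Lambda_j)\leq\min(\Lambda_{j+1},\tilde\Lambda_{j+1}),\qquad j=1,\dots,p-1 .
\end{equation}
This holds for every rank--one perturbation of $C$. For even $p$ it also holds
for every doubly degenerate spectrum with
$\tilde\Lambda_{2i-1}=\tilde\Lambda_{2i}\in[\Lambda_{2i-1},\Lambda_{2i}]$.

\begin{theorem}\label{thm:finite}
There is an absolute constant $K$ such that, for any two different spectra and
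all $n\geq p$,
\[
 d_n(\Lambda,\tilde\Lambda)\geq1-K\,n_c/n .
\]
If the spectra have a common interlacing, then also
$d_n(\Lambda,\tilde\Lambda)\leq\sqrt{K\,n/n_c}$.
\end{theorem}

We need to know that $\Gamma_n$ varies slowly. Let $\langle\cdot\rangle$ be
the linear map with $\langle\tau^0\rangle=0$ and $\langle\tau^k\rangle=b_k(n)$
for $1\leq k\leq p$. By Lemma~\ref{lem:cov}, $\Gamma_n(\chi)$ is the
coefficient matrix of
\begin{equation}\label{extend}
 \Big\langle\prod_{j=1}^p\big[(z-\Lambda_j)(z'-\Lambda_j)+\tau\Lambda_j^2\big]\Big\rangle .
\end{equation}
We use this formula to define $\Gamma_n$ for every real monic polynomial of
degree $p$, whether or not its roots are real. The following lemma is proved
in appendix~\ref{app}.

\begin{lemma}\label{lem:stable}
There is an absolute integer $K_0\geq3$ with the following property. If $\chi$
has positive roots, $n\geq2p$ and $\|q\|_{\chi,K_0n}\leq1$, then
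$\frac12\Gamma_n(\chi)\leq\Gamma_n(\chi+q)\leq\frac32\Gamma_n(\chi)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
We take $K=8K_0$. Put
$\varphi_n=(\Gamma_n(\chi)+\Gamma_n(\tilde\chi))^{-1}q$ and
$\mathcal D_n=\varphi_n^Tq$. The means of the statistic
$\varphi_n(\hat\chi-\chi)$ in the two ensembles differ by $\mathcal D_n$, and
its two variances add up to $\mathcal D_n$. Chebyshev's inequality at the
midpoint gives $d_n\geq1-4/\mathcal D_n$. By Eq.~\eqref{mono},
$\mathcal D_n/n$ is non--decreasing. For the first claim it thus suffices to
show $\mathcal D_N>1$ at $N=2K_0n_c$.

Suppose $\mathcal D_N\leq1$. Split $q=q_0+q_1$ with
$q_0=\Gamma_N(\chi)\varphi_N$ and $q_1=\Gamma_N(\tilde\chi)\varphi_N$. Then
$\|q_0\|_{\chi,N}^2+\|q_1\|_{\tilde\chi,N}^2=\mathcal D_N\leq1$. We apply
Lemma~\ref{lem:stable} from both sides to $\chi+q_0=\tilde\chi-q_1$ and find
$\Gamma_{2n_c}(\tilde\chi)\leq3\Gamma_{2n_c}(\chi)$. Hence
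\[
 \mathcal D_N\geq K_0\mathcal D_{2n_c}\geq\frac{K_0}4\|q\|_{\chi,2n_c}^2\geq\frac{K_0}2>1,
\]
a contradiction.

Now assume Eq.~\eqref{interlace}. For $0\leq s\leq1$ the polynomial $\chi+sq$
has $p$ positive roots, cf.\ Ref.~\cite{MSS1}. Indeed, if all $2p$ eigenvalues
are different it changes sign between $\Lambda_j$ and $\tilde\Lambda_j$, and
the general case follows by continuity. The roots are algebraic in $s$, so
they form a path as in Eq.~\eqref{path}. We may assume $n_c>4K_0n$, since
otherwise the claim is trivial. Then $\|sq\|_{\chi,4K_0n}\leq1$.
Theorem~\ref{thm:fisher}, Lemma~\ref{lem:stable} and Eq.~\eqref{mono} show that
along the path
\[
 \F_n\leq\|q\|^2_{\chi+sq,4n}\leq2\|q\|^2_{\chi,4n}\leq\frac{8n}{n_c-1}\leq\frac{16n}{n_c}.
\]
Equation~\eqref{path} completes the proof.
\end{proof}

\section{Sharp Threshold for Degenerate Spectra}\label{sec:threshold}

Let $\rho$ be a probability density on a compact interval in $(0,\infty)$
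which is $C^1$ and strictly positive on that interval. Its quantile function
$Q\in C^2[0,1]$ satisfies $Q>0$ and $Q'>0$. Let $C_p$ have the eigenvalues
$\Lambda_j=Q((j-\frac12)/p)$. For an integer $l\geq2$ we set
\begin{equation}
 \kappa=\min_\lambda\lambda\rho(\lambda)=\min_{[0,1]}\frac Q{Q'},\qquad
 c_l=\frac{4\pi^2(l-1)}{l^2},\qquad n_l=c_l\,\frac{\kappa^2p^2}{\ln p}.
\end{equation}
A spectrum is called $l$--fold degenerate if all its multiplicities are
divisible by $l$.

\begin{theorem}\label{thm:threshold}
Fix $\rho$, $l\geq2$ and $0<\varepsilon<1$, and let $p\to\infty$ through
multiples of $l$.

(a) If $p\leq n\leq(1-\varepsilon)n_l$ and $\tilde\Lambda$ is the spectrum of
$C_{p/l}\otimes\id_l$, then $d_n(\Lambda,\tilde\Lambda)\to0$.

(b) If $n\geq(1+\varepsilon)n_l$, then
$\inf_{\tilde\Lambda}d_n(\Lambda,\tilde\Lambda)\to1$, where the infimum runs
over all $l$--fold degenerate $\tilde\Lambda\in(0,\infty)^p$.
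\end{theorem}

We prove the two parts in subsections~\ref{sec:below} and~\ref{sec:above}. Both
rest on a balance at a height of $y$ level spacings above the real axis. There
the degeneracy changes $\chi$ by a relative amount of about $e^{-2\pi y/l}$,
while $\hat\chi$ has a relative variance of about $e^{(\pi T-y)^2/T}$, with
$T\approx\kappa^2p^2/n$ and $y\leq\pi T$. The constant $c_l$ comes from the
identity
\begin{equation}\label{balance}
 \frac{4\pi y}l+\frac{(\pi T-y)^2}T=c_lT+\frac1T\Big(y-\pi T+\frac{2\pi T}l\Big)^2 .
\end{equation}
We also use
\begin{equation}\label{logint}
 \int_{-\infty}^\infty\ln\Big(1+\frac\tau{r^2+y^2}\Big)\dd r=2\pi\Big(\sqrt{y^2+\tau}-|y|\Big).
\end{equation}
The \emph{local coordinate} $\omega$ at $\xi_*\in[0,p]$ is defined by
$z=Q(\xi_*/p)+\delta\omega$ with $\delta=Q'(\xi_*/p)/p$. We write $x_j$ for the
local coordinate of the $j$th eigenvalue and $U_j(\omega)=1/(\omega-x_j)$, so
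that $u_j=(\Lambda_j/\delta)U_j$. Implied constants may depend on all fixed
parameters. A quantity is \emph{negligible} if it is $O(p^{-m})$ for every $m$.

\subsection{Coincidence below the threshold}\label{sec:below}

We divide the indices into consecutive groups of $l$. For $j$ in the $g$th
group and $0\leq s\leq1$ we put
\[
 \nu_j=j-\tfrac12-(g-\tfrac12)l,\qquad \xi_j=(g-\tfrac12)l+s\nu_j .
\]
The $\nu_j$ are $l$--periodic and sum to zero over each group. Each $\xi_j$ has
distance at least $1/2$ from $l\mathbb Z$. The path $\Lambda_j(s)=Q(\xi_j/p)$
joins the two spectra and has velocity $v_j=\nu_jQ'(\xi_j/p)/p$. All estimates
below refer to $\Lambda(s)$ and are uniform in $s$.

For an index set $B$ define the norm
\[
 \mathcal N_B(V)^2=\min\Big\{\sum_J|w_J|^2/a_{|J|}\ :\ V=\sum_{\emptyset\neq J\subset B}w_Ju_J\Big\},
\]
and write $\mathcal N$ when $B$ contains all indices. For disjoint sets $B_i$
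we have $\mathcal N(\sum_iV_i)^2\leq\sum_i\mathcal N_{B_i}(V_i)^2$. By
Lemma~\ref{lem:cycle} and Eq.~\eqref{path} it suffices to show
$\mathcal N(V)\to0$.

Let $T=(1+\varepsilon)\ln p/c_l$, and let $L$ be a multiple of $l$ nearest to
$(\ln p)^{3/2}$. On an index set $B$ within distance $O(L)$ of $\xi_*$ we have
\begin{equation}\label{local}
 x_j=\xi_j-\xi_*+O(L^2/p),\qquad v_j/\delta=\nu_j+O(L/p).
\end{equation}
Since $n\leq(1-\varepsilon)n_l$, we also have
$\Lambda_j^2\geq(n+2p)\delta^2T$ on $B$ for large $p$. Therefore
\begin{equation}\label{localnorm}
 \mathcal N_B\Big(\sum_{\emptyset\neq J\subset B}w_JU_J\Big)^2\leq\sum_J\frac{|w_J|^2}{(|J|-1)!\,T^{|J|}},
 \qquad U_J=\prod_{j\in J}U_j .
\end{equation}

\emph{Step 1: windows and edges.} The entire functions
\[
 \eta_i(\xi)=\frac1{\sqrt{\pi L}}\int_{iL}^{(i+1)L}e^{-(\xi-x)^2/L}\,\dd x,\qquad i\in\mathbb Z,
\]
sum to one and satisfy $|\eta_i(x+\imath y)|\leq e^{y^2/L}\eta_i(x)$. Moreover,
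$\eta_i(x)\leq e^{-L}$ for $|x-iL|\geq2L$. For $4\leq i\leq p/L-4$ we set
\[
 V_i(z)=\sum_{|\xi_j-iL|<2L}\frac{v_j\eta_i(\xi_j)}{z-\Lambda_j},\qquad
 B_i=\{j:|\xi_j-iL|<4L\}.
\]
Up to negligible errors, the residues of $V-\sum_iV_i$ are $v_j\theta(\xi_j)$,
where $\theta=1-\sum_i\eta_i$ with $i$ in the same range. We have
$0\leq\theta\leq1$ and $|\theta'|\leq L^{-1/2}$, and $\theta$ is negligible on
$[5L,p-5L]$. Negligible residues contribute a negligible amount to
$\mathcal N$, as one sees by using only sets with $|J|=1$.

There remain $O(L)$ groups near the two edges. In each of them we choose an
index $j_0$ and write $U_j=U_{j_0}+(x_j-x_{j_0})U_jU_{j_0}$ for $j\neq j_0$.
Because the $\nu_j$ sum to zero, the total coefficient of $U_{j_0}$ is
$O(L^{-1/2})$. The other coefficients are $O(1)$. By Eq.~\eqref{localnorm},
\begin{equation}\label{edge}
 \mathcal N\Big(V-\sum_iV_i\Big)^2=O\Big(\frac1T+\frac L{T^2}\Big)\longrightarrow0 .
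\end{equation}
The sets $B_i$ with $i$ in one residue class modulo $8$ are disjoint, and there
are fewer than $p$ of them. It is thus enough to prove
\begin{equation}\label{goal}
 \mathcal N_{B_i}(V_i)\leq p^{o(1)}e^{-c_lT/2}=p^{-(1+\varepsilon)/2+o(1)} .
\end{equation}

\emph{Step 2: the size of $V_i$.} We use the local coordinate at $\xi_*=iL$,
denoted here by $w=x+\imath y$, and we replace $\xi_j-iL$ by $\xi_j$. The
periodic function
\[
 R(w)=\frac\pi l\sum_{j\,\in\,\text{one group}}\nu_j\cot\frac{\pi(w-\xi_j)}l
\]
has the principal parts $\nu_j/(w-\xi_j)$. Since $\sum\nu_j=0$, it is
$O(e^{-2\pi|y|/l})$ at distance at least $1/2$ from the $\xi_j$.

The product $\eta_0R$ is $O(e^{-L/l^2})$ on the boundary of the rectangle
$|x|\leq2L$, $|y|\leq L/l$. By the residue theorem,
$\sum_{|\xi_j|<2L}\nu_j\eta_0(\xi_j)/(w-\xi_j)$ equals $\eta_0(w)R(w)$ inside
the rectangle and zero outside, up to negligible errors. If $w$ is close to a
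vertical side and $|y|\geq1$, we first move that side outwards by $l$, which
adds only negligible terms. Now $T^2/L=o(\ln p)$, so Eq.~\eqref{local} gives
\begin{equation}\label{Vsize}
 |V_i(w)|\leq
 \begin{cases}
 p^{o(1)}\big(e^{-2\pi|y|/l}+p^{-1}\big),&1\leq|y|\leq\pi T,\\
 p^{-1+o(1)},&|x|\geq3L-1,\ |y|\leq\pi T .
 \end{cases}
\end{equation}

\emph{Step 3: a representation of $V_i$.} We use a weighted Cauchy formula in
the spirit of Ref.~\cite{BA}. Put $\psi(x)=\min(1,(3L-|x|)_+)$ and
\[
 \tau(w)=\psi(x)^2(\pi^2T^2-y^2)_+,\qquad
 \beta_j(w)=\frac{\tau(w)}{|w-x_j|^2+\tau(w)},\quad j\in B_i,
\]
with $\beta_j=0$ off the support of $\tau$. No $x_j$ lies within $1/3$ of
$\pm3L$. Hence the denominators are bounded below on the support of $\tau$,
and the $\beta_j$ are Lipschitz with constants $p^{o(1)}$. The function
\[
 G(w)=\frac1{\omega-w}\Big[1-\prod_{j\in B_i}\big(1-\beta_j(w)(\omega-w)U_j(\omega)\big)\Big]
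\]
is Lipschitz and compactly supported in $w$, with values in the span of the
$U_J(\omega)$. For $|\xi_j|<2L$ we have $\beta_j(x_j)=1$, so
$G(x_j)=U_j(\omega)$. The Cauchy--Pompeiu formula at these points yields
\begin{equation}\label{pompeiu}
 V_i(\omega)=-\frac1\pi\iint V_i(w)\,\bar\partial G(w)\,\dd x\,\dd y ,\qquad
 \bar\partial G=\sum_{j\in B_i}(\bar\partial\beta_j)\,U_j(\omega)
 \prod_{m\neq j}\frac{1+\tau\overline{U_m(w)}\,U_m(\omega)}{1+\tau|U_m(w)|^2}.
\end{equation}
We expand the numerators and apply Eq.~\eqref{localnorm} together with
$(\tau/T)^k/k!\leq e^{\tau/T}$. The squared norm of the function multiplying
$\bar\partial\beta_j$ is then at most
\[
 T^{-1}e^{\tau/T}\prod_{m\in B_i\setminus\{j\}}\big(1+\tau|U_m(w)|^2\big)^{-1}.
\]
Let $Y=\sqrt{y^2+\tau}\leq\pi T$. For $k\leq L/2$, the $k$th nearest $x_m$ on
either side of $x$ is at distance at most $k+O(1)$. Comparison with
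Eq.~\eqref{logint} gives
\[
 \sum_{m\neq j}\ln\big(1+\tau|U_m(w)|^2\big)\geq2\pi(Y-|y|)-O(\ln T+T^2/L).
\]
Moreover, $\tau/T-2\pi(Y-|y|)\leq-(Y-|y|)^2/T$ because $Y\leq\pi T$. We
conclude that
\begin{equation}\label{Gsize}
 \mathcal N_{B_i}\big(\bar\partial G(w)\big)\leq p^{o(1)}e^{-(Y-|y|)^2/(2T)} .
\end{equation}

We insert Eqs.~\eqref{Vsize} and~\eqref{Gsize} into Eq.~\eqref{pompeiu}. The
domain of integration has area $p^{o(1)}$, so the terms of order $p^{-1}$
contribute $p^{-1+o(1)}$. This includes the region $|x|\geq3L-1$. Elsewhere
$Y=\pi T$. For $|y|\geq1$, Eq.~\eqref{balance} bounds the remaining integrand
by $p^{o(1)}e^{-c_lT/2}$. For $|y|\leq1$ the poles of $V_i$ are integrable and
$\iint|V_i|\leq p^{o(1)}$, while the bound~\eqref{Gsize} is
$p^{o(1)}e^{-\pi^2T/2}$ and $\pi^2\geq c_l$. This proves Eq.~\eqref{goal} and
part (a).\qed

\subsection{Detection above the threshold}\label{sec:above}

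As $d_n$ is monotone in $n$, we may take $n=\lceil(1+\varepsilon)n_l\rceil$.
Suppose that, along a subsequence, there are $l$--fold degenerate spectra with
$d_n(\Lambda,\tilde\Lambda)\leq1-\gamma$ for a fixed $\gamma>0$. We construct
a statistic which contradicts this. We use twice the following bound. If
$N\geq2p$ and $t_j\geq0$ with $S=\sum_jt_j\leq N/4$, then
\begin{equation}\label{geom}
 \sum_{J\neq\emptyset}b_{|J|}(N)\prod_{j\in J}t_j\leq\sum_{k\geq1}(k+1)(2S/N)^k\leq12\,S/N .
\end{equation}

\emph{Step 1: the spectra agree on the scale $\varrho=\ln p/p$.} By
Theorem~\ref{thm:finite}, $n_c\geq\gamma n/K$. Thus
$\|\tilde\chi-\chi\|_{\chi,N}<1$ for $N=\lfloor\gamma n/(2K)\rfloor$. By
Eq.~\eqref{norm} and the Cauchy--Schwarz inequality,
\[
 \big|\tilde\chi(z)/\chi(z)-1\big|^2\leq\sum_{J\neq\emptyset}b_{|J|}(N)\,|u_J(z)|^2 .
\]
For $\im z\geq1/p$ we have $\sum_j|u_j(z)|^2=O(p/\im z)$. Let
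$h=\ln(\tilde\chi/\chi)$ on the upper half plane, with $h(\infty)=0$. By
Eq.~\eqref{geom} there is a constant $A$ such that $|h|\leq1$ for
$\im z\geq A\varrho$.

Cauchy's estimate gives $h'=O(1/\varrho)$ on the line $\im z=2A\varrho$. There
$\im\sum_j(z-\tilde\Lambda_j)^{-1}=O(p)$, as this is true for $\Lambda$.
Consequently,
\begin{equation}\label{count}
 \text{every interval of length $\varrho$ contains $O(\ln p)$ of the $\tilde\Lambda_j$.}
\end{equation}
For each fixed $\theta>0$ it follows that $h''=O(\varrho^{-2}\ln p)$ on
$\im z\geq\theta\varrho$. So the functions $w\mapsto h(x+\varrho w)/\ln p$,
$x\in\mathbb R$, have locally bounded second derivatives in the upper half
plane, and they tend to zero for $\im w>A$. By Vitali's theorem,
\begin{equation}\label{hsmall}
 h(z)=o(\ln p)\quad\text{uniformly for }\im z\geq\theta\varrho .
\end{equation}

\emph{Step 2: the signal.} Fix a small $\alpha>0$ and put
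\[
 T=(1+3\alpha)\frac{\kappa^2p^2}n,\qquad y=\Big(\pi-\frac{2\pi}l+\alpha\Big)T,\qquad L=(\ln p)^2 .
\]
We choose $\alpha$ so that $(c_l+\alpha^2)T\leq(1-\alpha)\ln p$ for large $p$.
By Eq.~\eqref{balance},
\begin{equation}\label{snr}
 e^{-4\pi y/l}\,e^{-(\pi T-y)^2/T}\geq p^{\alpha-1}.
\end{equation}
Take a closed interval of positive length in $(0,1)$ on which
$(Q/Q')^2\leq(1+\alpha)\kappa^2$. Choose indices $j_1,\dots,j_M$ with $j_i/p$
in this interval, at successive distances $\lceil(\ln p)^3\rceil$, such that
$M=p^{1-o(1)}$. We claim that for each $i$ there is a point $z_i$ with
\begin{equation}\label{signal}
 \big|\tilde\chi(z_i)/\chi(z_i)-1\big|\geq c\,e^{-2\pi y/l},
\end{equation}
where $c>0$ is a constant. In the local coordinate at $\xi_*=j_i-\frac12$, this
point lies on the segment $\im\omega=y$, $|\re\omega|\leq L$.

With $r=j-j_i$ we have $x_j=r+O(r^2/p)$, and $x_j/r$ lies between two positive
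constants for $r\neq0$. We compare
$\omega\prod_{j\neq j_i}(1-\omega/x_j)e^{\omega/x_j}$ with the Weierstrass
product of $\sin\pi\omega$. The $x$--derivative of
$\ln(1-\omega/x)+\omega/x$ is $\omega^2/(x^2(x-\omega))$, and the missing
factors have $|r|$ at least of order $p$. On the segment this gives
\[
 \chi(z)=2A_0\,e^{A_1\omega}\sin(\pi\omega)\,\big(1+O(p^{-1+o(1)})\big)
\]
with real numbers $A_0\neq0$ and $A_1$.

By degeneracy, $\tilde\chi=P^l$ for a real polynomial $P$ with real roots. Put
$F(\omega)=|A_0|^{-1/l}e^{-A_1\omega/l}P(z)$. Let $\zeta$ be the maximum of
$|\tilde\chi/\chi-1|$ on the segment. We may assume $\zeta\leq1/4$. Taking the
$l$th root on the segment, we find
\[
 F(\omega)=\vartheta\,e^{-\imath\pi\omega/l}\big(1+O(\zeta')\big),\qquad
 \zeta'=\zeta+e^{-2\pi y}+p^{-3/4},
\]
with a constant $\vartheta$ of modulus one. On the reflected segment
$F(\omega)=\bar\vartheta\,e^{\imath\pi\omega/l}(1+O(\zeta'))$. Between the two
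segments $|F|\leq p^{O(1)}$, since $|P|$ increases with $|\im\omega|$.

Now integrate $F(\omega)e^{-\imath\pi\omega/l-\omega^2/L}$ around the rectangle
spanned by the two segments. The vertical sides are negligible. The lower side
gives $\bar\vartheta\sqrt{\pi L}\,(1+O(\zeta'))$. On the upper side the main
term is the negligible Fourier integral
$\vartheta\int e^{-2\pi\imath\omega/l-\omega^2/L}\dd\omega$, and the error is
$O(\zeta'e^{2\pi y/l}\sqrt L)$. The total vanishes, so $\zeta'e^{2\pi y/l}$ is
bounded below. Both $e^{-2\pi y}$ and $p^{-3/4}$ are $o(e^{-2\pi y/l})$, by
$l\geq2$ and Eq.~\eqref{snr}. This proves Eq.~\eqref{signal}.

\emph{Step 3: the noise.} Put $X_i=\hat\chi(z_i)/\chi(z_i)$. Markov's
inequality for the gamma distribution gives
$(k+1)!\leq2\int_0^{2p+4}s^{k+1}e^{-s}\dd s$ for $k\leq p$. In the ensemble
$\Lambda$, Lemma~\ref{lem:cov} therefore yields
\begin{equation}\label{diag}
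 \E|X_i|^2\leq2\int_0^{2p+4}s\,e^{-s}\prod_{j=1}^p\Big(1+\frac{s\,|u_j(z_i)|^2}{n-p}\Big)\dd s .
\end{equation}
For $|j-j_i|\leq\sqrt p$ we have $x_j=j-j_i+O(1)$ and
$|u_j|^2/(n-p)\leq T_1|U_j|^2$, where $T_1=(1+2\alpha)\kappa^2p^2/n$. The
remaining terms $|u_j|^2/(n-p)$ sum to $o(1)$. By Eq.~\eqref{logint}, the
logarithm of the product is at most
\[
 2\pi\Big(\sqrt{y^2+sT_1}-y\Big)+O(\ln(1+s))+o(1)\,s .
\]
Completing the square bounds the first term by $sT_1/T+(\pi T-y)^2/T$. As
$T_1/T$ is a constant smaller than one, we obtain
\begin{equation}\label{diag2}
 \E|X_i|^2\leq p^{o(1)}e^{(\pi T-y)^2/T}.
\end{equation}

The same bound holds in the ensemble $\tilde\Lambda$. To see this, write
$|z-\lambda|^2+\tau\lambda^2=(1+\tau)|z_\tau-\lambda|^2$ for real $\lambda$,
where $\re z_\tau=\re z/(1+\tau)$ and $|z_\tau|^2=|z|^2/(1+\tau)$. For
$\tau=s/(n-p)\leq1$ we have $\im z_\tau\geq\im z/\sqrt2$. Passing from
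$\Lambda$ to $\tilde\Lambda$ multiplies the integrand in Eq.~\eqref{diag} by
$|e^{h(z_\tau)}|^2$ with $z=z_i$. This factor is $p^{o(1)}$ by
Eq.~\eqref{hsmall}, because $\im z_i$ is of order $\varrho$.

Now let $i\neq i'$, and let $u_j$ be formed with either of the two spectra,
whose eigenvalues we call $\lambda_j$. Then
$|u_j(z)|\leq1+|z|/|z-\lambda_j|$, and Eq.~\eqref{count}, which also holds for
$\Lambda$, gives $\sum_j|z_i-\lambda_j|^{-1}=O(p\ln p)$. By partial fractions,
\[
 \frac1n\sum_j|u_j(z_i)u_j(z_{i'})|=O\Big(\frac{p\ln p}{n\,|z_i-z_{i'}|}\Big)=O\Big(\frac1{|i-i'|\ln p}\Big).
\]
Lemma~\ref{lem:cov} and Eqs.~\eqref{geom} and~\eqref{hsmall} now bound the
covariance of $X_i$ and $X_{i'}$ by $p^{o(1)}/|i-i'|$ in both ensembles.

Finally, let $X=\re\sum_i\vartheta_iX_i$, with phases $\vartheta_i$ chosen so
that $\vartheta_i(\tilde\chi(z_i)/\chi(z_i)-1)>0$. The two means of $X$ differ
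by at least $cMe^{-2\pi y/l}$. Both variances are at most
$Mp^{o(1)}e^{(\pi T-y)^2/T}$. Chebyshev's inequality and Eq.~\eqref{snr} give
$d_n\geq1-p^{-\alpha+o(1)}$. This contradicts $d_n\leq1-\gamma$ and proves part
(b).\qed

\section{Conclusions}\label{sec:concl}

The joint eigenvalue density of the correlated real Wishart ensemble has no
known closed form, but its Fisher information can be located explicitly. For
every correlation matrix and $n\geq p$, it is determined by two moments of the
characteristic polynomial, up to a factor of four in the length of the time
series. For spectra with a common interlacing, the same two moments give the
length at which a finite change becomes visible, up to an absolute constant.
This provides a criterion, for arbitrary $C$, for when neighbouring eigenvalues
may be merged into degenerate pairs.

For the quantiles of a smooth positive density, the replacement of $C_p$ by
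$C_{p/l}\otimes\id_l$ is asymptotically exact for all bounded observables of
the eigenvalues at once, as long as $p\leq n\leq(1-\varepsilon)n_l$. For
$n\geq(1+\varepsilon)n_l$ every $l$--fold degenerate replacement fails. In the
doubly degenerate case the threshold is $\pi^2\kappa^2p^2/\ln p$.

We have not proved the upper bound of Theorem~\ref{thm:finite} without a common
interlacing. The obstacle is that the segment between two characteristic
polynomials may contain polynomials with non--real roots. We also do not know
the best factor in Theorem~\ref{thm:fisher}.

\appendix

\section{Stability of the Covariance of the Characteristic Polynomial}\label{app}

We prove Lemma~\ref{lem:stable}. Below, $M$ denotes absolute constants which
may change from line to line, and $b_k=b_k(n)$. By Eq.~\eqref{norm} we can
write $\chi+q=\chi\sum_Iw_Iu_I$ with $w_\emptyset=1$ and
\begin{equation}\label{wbound}
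 \mathcal W_i^2:=\sum_{|I|=i}w_I^2\leq b_i(K_0n)\leq K_0^{-i}b_i .
\end{equation}
Since $n\geq2p$, we have
\begin{equation}\label{bratio}
 k/n\leq b_k/b_{k-1}\leq4k/n,\qquad1\leq k\leq p .
\end{equation}

\emph{Expansion.} Write $u_j=u_j(z)$ and $u_j'=u_j(z')$, and let
\[
 Z=\begin{pmatrix}1/z&\sqrt\tau/z\\-\sqrt\tau/z'&1/z'\end{pmatrix},\qquad
 R_j=\begin{pmatrix}u_j-\tau u_ju_j'&\sqrt\tau\,u_j(1+u_j')\\-\sqrt\tau\,u_j'(1+u_j)&u_j'-\tau u_ju_j'\end{pmatrix}.
\]
Then $zz'\det(\id_2-\lambda Z)=(z-\lambda)(z'-\lambda)+\tau\lambda^2$. Passing
from $\chi$ to $\chi+q$ thus multiplies the product in Eq.~\eqref{extend} by
$\det\sum_Iw_Iu_I(Z^{-1})$. A direct calculation gives
\[
 u_j(Z^{-1})=\frac{R_j}{1+\tau u_ju_j'},\qquad
 \det u_j(Z^{-1})=\frac{(1+\tau)u_ju_j'}{1+\tau u_ju_j'} .
\]
For $2\times2$ matrices $\det X=\frac12\tr XX^\sharp$, with the adjugate
$X^\sharp=(\tr X)\id_2-X$. All the matrices involved commute. The product for
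$\chi+q$, divided by $\chi(z)\chi(z')$, is therefore
\begin{equation}\label{expand}
 \sum_{I,I'}w_Iw_{I'}\prod_{j\notin I\cup I'}(1+\tau u_ju_j')\prod_{j\in I\cap I'}\big[(1+\tau)u_ju_j'\big]\;
 \frac12\tr\Big(\prod_{j\in I\setminus I'}R_j\prod_{j\in I'\setminus I}R_j^\sharp\Big).
\end{equation}
The term $I=I'=\emptyset$ gives $\Gamma_n(\chi)$. In each other term we put
$m=|I|+|I'|$, fix the order of the factors, and expand in monomials
$\tau^du_Ju'_{J'}$. The absolute values of the numerical coefficients sum to at
most $4^m$. Let $s=|J\cap J'|$. Inspecting one index at a time, we see that
\begin{equation}\label{constraints}
 J\triangle J'\subset I\triangle I',\qquad I\cup I'\subset J\cup J',\qquad
 d\leq p,\qquad|d-s|\leq m,\qquad2d\geq|J|+|J'|-m .
\end{equation}
The exponent $d$ is an integer, since off--diagonal entries occur in pairs in a
trace. If all $u_j$ or all $u_j'$ are set to zero, the matrices become
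triangular and the term no longer depends on $\tau$. So only non--empty $J$ and
$J'$ survive the map $\langle\cdot\rangle$.

Fix a functional $\varphi$, and put $\varphi_J=\varphi(\chi u_J)$ and
$\Phi_k^2=\sum_{|J|=k}\varphi_J^2$ for $k\geq1$. We have shown that
\begin{equation}\label{diff}
 \big|\varphi^T[\Gamma_n(\chi+q)-\Gamma_n(\chi)]\varphi\big|
 \leq\sum_{I,I',J,J'}4^m\,\max_db_d\;|w_Iw_{I'}\varphi_J\varphi_{J'}| ,
\end{equation}
where $m\geq1$, the sets $J,J'$ are non--empty, and Eq.~\eqref{constraints}
holds.

\emph{Summation over sets.} Let $S=J\cap J'$. By Eq.~\eqref{constraints} there
are decompositions
\[
 J=S\sqcup X_1\sqcup X_2,\quad J'=S\sqcup X_3\sqcup X_4,\quad
 I=X_1\sqcup X_3\sqcup X_5,\quad I'=X_2\sqcup X_4\sqcup X_6
\]
with $X_5,X_6\subset S$. We fix $s$ and the sizes $m_r=|X_r|$, which add up to
$m$. This fixes $i=|I|$, $i'=|I'|$, $k=|J|$ and $k'=|J'|$. Put $\mu=s+m$.

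We apply the Cauchy--Schwarz inequality first to the sums over
$X_5,X_6\subset S$, and drop the restriction to $S$ in the resulting sums of
squares. We then apply it to the sum over $S$, and finally to the sum over
$X_1,\dots,X_4$. This gives
\[
 \sum|w_Iw_{I'}\varphi_J\varphi_{J'}|
 \leq\Big[\binom s{m_5}\binom s{m_6}\,3^m\,\frac{k!}{s!\,m_1!\,m_2!}\,\frac{k'!}{s!\,m_3!\,m_4!}\Big]^{1/2}
 \mathcal W_i\mathcal W_{i'}\Phi_k\Phi_{k'} .
\]
The last three factors in the bracket bound the numbers of decompositions of
the four sets. The bracket is at most $3^m\mu^m/\prod_rm_r!\leq(18\mu)^m/m!$. By
Eqs.~\eqref{wbound} and~\eqref{bratio},
$\mathcal W_i^2\mathcal W_{i'}^2\leq m!\,(4/(K_0n))^m$. Hence
\begin{equation}\label{pattern}
 \sum|w_Iw_{I'}\varphi_J\varphi_{J'}|\leq M^mK_0^{-m/2}(\mu/n)^{m/2}\,\Phi_k\Phi_{k'} .
\end{equation}

\emph{The weights.} The integers $d,k,k'$ all lie in
$[\mu-2m,\mu]\cap[0,p]$. A product of factors $j/\mu$ over distinct positive
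integers $j\in(\mu-2m,\mu]$ lies between $e^{-2m}$ and $1$, because
$(\mu)_r\geq(\mu/e)^r$ for $r\leq\mu$. Equation~\eqref{bratio} thus yields
\[
 \frac{b_d^2\,(\mu/n)^m}{b_kb_{k'}}\leq M^m(\mu/n)^{2d-k-k'+m}\leq M^m .
\]
In the last step we used $\mu\leq3p\leq2n$, and that the exponent lies in
$[0,3m]$ by Eq.~\eqref{constraints}.

So the terms of Eq.~\eqref{diff} with fixed $s,m_1,\dots,m_6$ contribute at
most $M^mK_0^{-m/2}\sqrt{b_kb_{k'}}\,\Phi_k\Phi_{k'}$. By the Cauchy--Schwarz
inequality and Eq.~\eqref{gamma}, the sum of $\sqrt{b_kb_{k'}}\,\Phi_k\Phi_{k'}$
over $s$ is at most $\varphi^T\Gamma_n(\chi)\varphi$. For each $m$ there are at
most $6^m$ choices of the $m_r$. Altogether,
\[
 \big|\varphi^T[\Gamma_n(\chi+q)-\Gamma_n(\chi)]\varphi\big|
 \leq\varphi^T\Gamma_n(\chi)\varphi\,\sum_{m\geq1}\big(M/\sqrt{K_0}\big)^m .
\]
The sum is at most $1/2$ once $K_0\geq9M^2$.\qed

\end{document}
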